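\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Collaborative Learning with Self-Interested Agents:\\
A Short Convergence Proof without an Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the convergence theorem of Vijayan and Low for an arbiter that learns a model and a set of agent weights from shared batches of data. The original argument uses eighteen lemmas, two concentration inequalities and two nested Lyapunov functions. Ours evaluates every estimator at the model with which the round began, where it is unbiased, and treats the weights as a moving average. For the same algorithm and step sizes, it bounds the expected squared gradient after $T$ rounds by $O(T^{-2/5})$, without the non-vanishing batch-size term of the original bound. Two points in the original statement need repair. It leaves implicit the sampling conditions that its proof uses, and we state them. It also misplaces a term of order $T^{-3/5}$, which makes the printed inequality false for some instances. We determine that term up to an absolute constant, and we recover the printed inequality unchanged under an explicit mild condition.
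\end{abstract}

\section{Introduction}
\label{sec:intro}
In collaborative machine learning (CML), several agents pool data to train a model. Agents with interests of their own may share only part of what they hold, so the pooled data need not follow the distribution on which the model will be used. \citet{vl24} study an online framework for this situation. Each agent learns what to share by a policy gradient method. An arbiter trains on a weighted combination of the shared batches and learns the weights from validation scores.

Their analysis has an agent component and an arbiter component. The first is a standard stochastic gradient argument. The second, their Theorem~4.7, is the main result. It bounds the expected squared gradient of the loss by $O(T^{-2/5})$ plus a term that is inversely proportional to the batch sizes and does not decrease with $T$. The difficulty is that the model takes several steps on each batch while the weights follow a target that moves with the model. The original proof handles the two loops with two Lyapunov functions whose coefficients solve backward recursions. It handles the sampling errors with scalar and vector concentration inequalities.

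Two observations make these tools unnecessary. First, the gradients are bounded, so the model moves very little within a round, whatever the data are. We may therefore evaluate each estimator at the first model of the round and use only its mean. Second, the weight update is linear. Its error obeys a scalar recursion that does not involve the loss and can be summed on its own. The theorem then follows by telescoping the loss.

\medskip\noindent\textbf{Related work}\\
We know of no proof of the arbiter theorem other than that of \citet{vl24}. The rate $T^{-2/5}$ and the step-size exponents appear earlier in the two-time-scale analyses of \citet{hong23} and \citet{zeng24}. The latter is the closest general result and also allows Markovian samples. Both take one model step per round, restrict the step sizes in terms of the problem constants, and solve a system of coupled inequalities. The ingredients of our proof are known. The recursion in Lemma~\ref{lm:track} is the moving-average estimate of \citet[Lemma~2]{wang17}, which \citet{guo21} apply to many other algorithms. Comparing inner iterates with the start of an epoch is standard for random reshuffling \citep{mishchenko20}, and \citet{bhandari18} remove dependence by moving a Lipschitz scalar error function back to an earlier iterate. The telescoping argument for a random iterate is that of \citet{ghadimi13}. We prove everything we use.

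Our contributions are the following: (i) A short proof: we combine these ideas into a proof of the arbiter theorem that needs two elementary lemmas. (ii) A stronger rate: the batch-size term disappears, even when the points of a batch are arbitrarily dependent. (iii) A corrected statement: we show by examples that one lower-order term and a regularity condition on the shared data cannot be omitted.

\section{Preliminaries}
\label{sec:pblm}
Let $l_\theta(x,y)$ be the loss of a model $\theta\in\R^d$ at a data point $(x,y)$. Let $J(\theta)$ be its expectation under the true data distribution, and let $J^*=\inf J>-\infty$. Norms are Euclidean for vectors and operator norms for matrices.
\begin{assumption}
\label{as:l}
At every $\theta$ and $(x,y)$, $\norm{\nabla_\theta l_\theta(x,y)}\le L_l$ and $\norm{\nabla^2_\theta l_\theta(x,y)}\le L_{l'}$.
\end{assumption}
For example, take the logistic loss with class weights $\gamma$ and $1-\gamma$, and features with $\norm{x}\le r$. With $c=\max\{\gamma,1-\gamma\}$, it has $L_l=cr$ and $L_{l'}=cr^2/4\le L_l^2/2$.

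By dominated convergence, $\nabla J(\theta)$ is the expectation of $\nabla_\theta l_\theta(x,y)$. We also use Taylor's inequality: if $\nabla F$ is $K$-Lipschitz, then
\begin{align}
\label{eq:taylor}
F(a+u)-F(a)\le\langle\nabla F(a),u\rangle+\tfrac K2\norm{u}^2 .
\end{align}

\section{Batch Online CML Framework}
\label{sec:frmk}
We recall the parts of the framework of \citet{vl24} that enter the analysis. There are $n$ agents, who interact with the arbiter in rounds $t=0,1,\ldots$. We write $\E_t$ for expectation conditional on everything that precedes round $t$.

\subsection{Agents}
\label{subsec:agents}
Agent $i$ has a finite set $S^i$ of data partitions and a policy $\pi^i_\nu$ on $S^i$. In round $t$ it shares a partition $s_t\sim\pi^i_{\nu_t}$, fine-tunes the model it receives, and gives the result a score $\mu_t$. It then sets
\begin{align*}
\nu_{t+1}=\nu_t-b\,\mu_t\nabla_\nu\log\pi^i_{\nu_t}(s_t).
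\end{align*}
Its objective is $G^i(\nu)=\sum_{s\in S^i}c_s\pi^i_\nu(s)$, where $c_s=\E_t[\mu_t\mid s_t=s]$. As in \citet[Lemmas~3.3 and~A.2]{vl24}, the mean scores $c_s$ are treated as fixed numbers.
\begin{assumption}
\label{as:agt}
Almost surely $|\mu_t|\le M^i_m$. At every $\nu$ and $s$, $\norm{\nabla_\nu\log\pi^i_\nu(s)}\le M^i_d$ and $\norm{\nabla_\nu^2\log\pi^i_\nu(s)}\le M^i_h$.
\end{assumption}

\subsection{Arbiter}
\label{subsec:arbiter}
The arbiter has an evaluation function $m_\theta(x,y)$ and a regularization parameter $\lambda\in(0,1/2]$, written $\lambda_\omega$ by \citet{vl24}. For a finite set $A$ of data points, $l_\theta(A)$ and $m_\theta(A)$ denote averages over $A$. A vector $\omega\in\R^n$ gives agent $i$ the weight $h_\omega(i)=e^{\omega(i)}/\sum_je^{\omega(j)}$.

In round $t$ the arbiter receives batches $D_t=(D^i_t)_{i=1}^n$. For a fixed $p\in(1/2,1)$, it places $\lfloor p|D^i_t|\rfloor$ points of $D^i_t$ in training sets $T^i_{t,0},\ldots,T^i_{t,n_b-1}$ and the rest in a validation set $V^i_t$. All these sets are nonempty. Define
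\begin{align*}
g_{t,k}(\theta)=\sum_{i=1}^nh_{\omega_t}(i)\nabla_\theta l_\theta(T^i_{t,k}),\qquad
v_t(\theta)=\big(m_\theta(V^i_t)\big)_{i=1}^n .
\end{align*}
Starting from any $\theta_0$ and from $\omega_0=0$, the updates are
\begin{align}
\theta_{t,k+1}&=\theta_{t,k}-\alpha\,g_{t,k}(\theta_{t,k})\quad(0\le k<n_b),\qquad\theta_{t,0}=\theta_t,\quad\theta_{t+1}=\theta_{t,n_b},\label{eq:theta}\\
\omega_{t+1}&=(1-\beta\lambda)\,\omega_t-\beta\,v_t(\theta_{t+1}).\label{eq:omega}
\end{align}
Each agent is then sent a noisy copy of $\theta_{t+1}$. These copies affect the arbiter only through the law of the shared batches, which is denoted by $\mathcal D^\theta$ when the model is $\theta$.

\begin{assumption}
\label{as:m}
At every $\theta$ and $(x,y)$, $|m_\theta(x,y)|\le M_m$ and $\norm{\nabla_\theta m_\theta(x,y)}\le L_m$.
\end{assumption}
The population versions of the two estimators are
\begin{align*}
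\bar g(\theta,\omega)=\sum_{i=1}^nh_\omega(i)\,\E_{D\sim\mathcal D^\theta}\big[\nabla_\theta l_\theta(D^i)\big],\qquad
\bar v(\theta)=\big(\E_{D\sim\mathcal D^\theta}[m_\theta(D^i)]\big)_{i=1}^n .
\end{align*}
The lower-level objective is $\langle\bar v(\theta),\omega\rangle+\frac\lambda2\norm{\omega}^2$. Its only stationary point is
\begin{align}
\label{eq:wstar}
\omega^*(\theta)=-\bar v(\theta)/\lambda ,
\end{align}
so Assumption~3.6 of \citet{vl24} takes the following form.
\begin{assumption}
\label{as:w}
At every $\theta$, $\norm{\omega^*(\theta)}\le M_{\omega^*}$ and $\nabla J(\theta)=\bar g(\theta,\omega^*(\theta))$.
\end{assumption}

\section{Convergence Analysis}
\label{sec:conv}
\begin{definition}[\textbf{$\epsilon$-stationary point}]
A random point $a$ is $\epsilon$-stationary for $F$ if $\E[\norm{\nabla F(a)}^2]\le\epsilon$.
\end{definition}
Assumptions~\ref{as:l}, \ref{as:m} and~\ref{as:w} collect the five hypotheses listed in the original arbiter theorem. The original proof also relies on a sampling model, which we now make explicit.
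\begin{assumption}
\label{as:s}
(i) Given the past, $D_t$ has law $\mathcal D^{\theta_t}$, and each $D^i_t$ is split uniformly at random into sets of the prescribed sizes. (ii) The map $\bar v$ is $\sqrt nL_m$-Lipschitz.
\end{assumption}
\citet{vl24} use part (i) when they center the estimators in their Lemmas~A.13 and~A.19. In their Lemmas~A.16 and~A.17, one random batch serves for two different models, so the law $\mathcal D^\theta$ is held fixed as $\theta$ varies. In that case part (ii) follows from Assumption~\ref{as:m}, because each coordinate of $\bar v$ is an average of $L_m$-Lipschitz functions. Our formulation also lets the law vary. We assume no independence between agents or between the points of a batch.

The proofs of the two theorems below are in Appendices~\ref{subsec:agents_pf} and~\ref{subsec:arbiter_pf}. The first is Theorem~4.5 of \citet{vl24}. We include it for completeness, with the usual proof.

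\begin{theorem}[\textbf{Agent $i$}]
\label{thm:agt}
Under Assumption~\ref{as:agt}, run agent $i$ for $T$ rounds with $b=T^{-1/2}$, and draw $R$ uniformly from $\{0,\ldots,T-1\}$, independently of the run. Then
\begin{align*}
\E\big[\norm{\nabla G^i(\nu_R)}^2\big]\le\frac{G^i(\nu_0)-\inf G^i}{\sqrt T}+\frac{\big(M^i_h+(M^i_d)^2\big)(M^i_m)^3(M^i_d)^2}{2\sqrt T}.
\end{align*}
\end{theorem}

\begin{theorem}[\textbf{Arbiter}]
\label{thm:abt}
Under Assumptions~\ref{as:l}, \ref{as:m}, \ref{as:w} and~\ref{as:s}, run \eqref{eq:theta}--\eqref{eq:omega} for $T\ge1$ rounds with $\alpha=T^{-3/5}$ and $\beta=T^{-2/5}$. Draw $(R_1,R_2)$ uniformly from $\{0,\ldots,T-1\}\times\{0,\ldots,n_b-1\}$, independently of the run. Then
\begin{align}
\label{eq:main}
\mathcal E_T:=\E\big[\norm{\nabla J(\theta_{R_1,R_2})}^2\big]\le\frac{2(J(\theta_0)-J^*)}{n_bT^{2/5}}+\frac{B_1}{T^{2/5}}+\frac{B_2+B_3}{T^{3/5}},
\end{align}
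where
\begin{align*}
B_1=\frac{2nL_l^2M_m^2}{\lambda}+\frac{9nn_b^2L_l^4L_m^2}{4\lambda^4},\qquad
B_2=\frac{L_l^2M_{\omega^*}^2}{\lambda},\qquad
B_3=3n_bL_l^2L_{l'} .
\end{align*}
\end{theorem}

\begin{remark}
The bound does not involve the batch sizes. The arbiter therefore reaches an $\epsilon$-stationary point in $O(\epsilon^{-5/2})$ rounds with batches of constant size. The original bound needs batches of size $\Omega(1/\epsilon)$ for the same conclusion.
\end{remark}

We next compare constants. Put $\Sigma=\sum_{i=1}^n\E\big[1/\lfloor(1-p)|D^i_{R_1}|\rfloor\big]$. Theorem~4.7 of \citet{vl24} asserts that $\mathcal E_T\le U_T$, where
\begin{align*}
U_T&=\frac{2(J(\theta_0)-J^*)}{n_bT^{2/5}}+\Big(\frac{A_1}{T^{4/5}}+\frac{A_2}{T^{2/5}}+A_3\Big)\Sigma\\
&\quad+\frac{A_4}{T^{2/5}}+\frac{A_5}{T^{3/5}}+\frac{A_6}{T^{4/5}}+\frac{A_7}{T^{6/5}}+\frac{A_8}{T^{7/5}}+\frac{A_9}{T^{8/5}}+\frac{A_{10}}{T^2}.
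\end{align*}
Here $A_1,A_2$ are nonnegative multiples of $M_m^2$, the constants $A_7,\ldots,A_{10}$ are nonnegative multiples of $L_m^2$, and
\begin{align*}
A_3&=\frac{32L_l^2(7nM_m^2+\lambda^3e^2n_b)}{\lambda^3},&
A_4&=\frac{49n^3n_b^2L_l^4L_m^2}{\lambda^5}+\frac{42nL_l^2(nM_m^2+\lambda^2M_{\omega^*}^2)}{\lambda^2},\\
A_5&=\frac{7nL_l^2M_{\omega^*}^2}{\lambda^2},&
A_6&=\frac{7n^2n_bL_l^4(\lambda^2L_{l'}+2nn_bL_m^2)}{2\lambda^4}+\frac{98nL_l^2(nM_m^2+28\lambda^2M_{\omega^*}^2)}{\lambda}.
\end{align*}
The next two results are proved in Appendix~\ref{subsec:compare_pf}.

\begin{corollary}
\label{cor:orig}
In the setting of Theorem~\ref{thm:abt}, $B_1\le A_4$ and $B_2\le A_5$. Hence the original inequality always holds with $A_5+B_3$ in place of $A_5$. It holds exactly as printed, $\mathcal E_T\le U_T$, whenever
\begin{align}
\label{eq:cond}
n_bL_{l'}\le\max\Big\{\frac{63n^4L_l^2M_m^2}{\lambda^4},\ \frac{13n^2M_m^2\,T^{1/5}}{\lambda^2}\Big\}.
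\end{align}
\end{corollary}
If $M_m>0$, condition \eqref{eq:cond} holds for all large $T$. The running example of \citet{vl24} is the weighted logistic loss with a sigmoid evaluation function, for which $L_{l'}\le L_l^2/2$ and $M_m=1/2$. There \eqref{eq:cond} holds for every $T$ provided that $n_b\le500n^4$.

Neither the term $B_3$ nor Assumption~\ref{as:s}(ii) can be dropped in general.

\begin{proposition}
\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] For all $T$, $n$, $n_b$ and $\lambda$, some instance without sampling noise satisfies the hypotheses of Theorem~\ref{thm:abt} and has $\mathcal E_T>U_T$.
\item[(ii)] For all $n_b$ and all $L_l,L_{l'}>0$, some instance satisfies these hypotheses with $J(\theta_0)=J^*$ and $B_1=B_2=0$, and has $\mathcal E_T\ge(1-o(1))B_3/(54T^{3/5})$ as $T\to\infty$, whatever the batch size.
\item[(iii)] Some instance satisfies all these hypotheses except Assumption~\ref{as:s}(ii), and has $\mathcal E_T\ge1/4$ for all $T\ge15$, whatever the batch size.
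\end{enumerate}
\end{proposition}

\begin{remark}
The failure in (i) can be traced to the original bound on the Lyapunov function $S_{t+1}$. There the smoothness term $\alpha_t^2L_{l'}/2$ is moved into a bracket that is multiplied by $s_{t+1}=O(T^{-1/5})$. As a result, $L_{l'}$ appears at order $T^{-4/5}$ instead of $T^{-3/5}$. The leading rate is unaffected.
\end{remark}

\section{Conclusion and Future work}
\label{sec:conc}
The convergence of the arbiter follows from a moving-average recursion and a telescoping sum, once each estimator is evaluated at the start of its round. The same argument shows that small batches cause no error floor.

Like the original analysis, ours treats the agents and the arbiter separately. Each agent faces fixed mean scores, and the arbiter faces a batch law determined by the current model. A guarantee for the joint dynamics, in which that law is produced by the evolving policies, is left for future work.

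\newpage
\appendix
\section{Proofs}
\subsection{Agents}
\label{subsec:agents_pf}
\subsubsection*{Proof [Theorem~\ref{thm:agt}]}
We drop the index $i$. Differentiating the finite sum $G(\nu)=\sum_sc_s\pi_\nu(s)$ gives
\begin{align*}
\nabla G(\nu)&=\sum\nolimits_sc_s\pi_\nu(s)\nabla\log\pi_\nu(s),\\
\nabla^2G(\nu)&=\sum\nolimits_sc_s\pi_\nu(s)\big(\nabla^2\log\pi_\nu(s)+\nabla\log\pi_\nu(s)\nabla\log\pi_\nu(s)^\top\big).
\end{align*}
The first identity gives $\E_t[\nu_{t+1}-\nu_t]=-b\nabla G(\nu_t)$. The second shows that $\nabla G$ is Lipschitz with constant $K=M_m(M_h+M_d^2)$. Since $\norm{\nu_{t+1}-\nu_t}\le bM_mM_d$, inequality \eqref{eq:taylor} yields
\begin{align*}
b\norm{\nabla G(\nu_t)}^2\le G(\nu_t)-\E_t[G(\nu_{t+1})]+\tfrac12Kb^2M_m^2M_d^2 .
\end{align*}
Take expectations, sum over $t<T$, and divide by $bT=\sqrt T$.\hfill\qed

\subsection{Arbiter}
\label{subsec:arbiter_pf}
The maps $g_{t,k}$ and $\nabla J$ are averages of loss gradients, so they are bounded by $L_l$ and are $L_{l'}$-Lipschitz. Similarly, $v_t$ is bounded by $\sqrt nM_m$ and is $\sqrt nL_m$-Lipschitz. In particular, \eqref{eq:theta} gives
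\begin{align}
\label{eq:move}
\norm{\theta_{t,k}-\theta_t}\le k\alpha L_l\qquad(0\le k\le n_b).
\end{align}
The pair $(\theta_t,\omega_t)$ is determined before round $t$, and the average over a uniformly random subset of a batch is unbiased for the average over the batch. Assumption~\ref{as:s}(i) therefore gives
\begin{align}
\label{eq:unbiased}
\E_t[g_{t,k}(\theta_t)]=\bar g(\theta_t,\omega_t),\qquad\E_t[v_t(\theta_t)]=\bar v(\theta_t).
\end{align}
Let $z_t=\omega_t-\omega^*(\theta_t)$. The first lemma bounds this error, and the second bounds the bias it causes.

\begin{lemma}
\label{lm:track}
$\displaystyle\E\big[\norm{z_{R_1}}^2\big]\le\frac{M_{\omega^*}^2}{\lambda\beta T}+\frac{2nM_m^2\beta}{\lambda}+\frac{9nn_b^2L_l^2L_m^2\alpha^2}{4\lambda^4\beta^2}$.
\end{lemma}
\begin{proof}
Put $q=\beta\lambda\le1/2$ and $\psi_t=\omega^*+\beta v_t$. By \eqref{eq:wstar}, the update \eqref{eq:omega} can be written as
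\begin{align*}
z_{t+1}=(1-q)z_t-\beta\xi_t+r_t,\qquad\xi_t=v_t(\theta_t)-\bar v(\theta_t),\qquad r_t=\psi_t(\theta_t)-\psi_t(\theta_{t+1}).
\end{align*}
By \eqref{eq:unbiased}, $\E_t[\xi_t]=0$ and $\E_t[\norm{\xi_t}^2]\le\E_t[\norm{v_t(\theta_t)}^2]\le nM_m^2$. By Assumption~\ref{as:s}(ii), $\psi_t$ is Lipschitz with constant $(1+q)\sqrt nL_m/\lambda$, so \eqref{eq:move} gives $\norm{r_t}\le\rho:=3\sqrt nL_mn_b\alpha L_l/(2\lambda)$. Hence
\begin{align*}
\E_t\big[\norm{z_{t+1}}^2\big]
\stackrel{(a)}{\le}\frac{\E_t\big[\norm{(1-q)z_t-\beta\xi_t}^2\big]}{1-q}+\frac{\rho^2}{q}
\stackrel{(b)}{\le}(1-q)\norm{z_t}^2+2\beta^2nM_m^2+\frac{\rho^2}{q}.
\end{align*}
Here $(a)$ is the convexity bound $\norm{u+w}^2\le\norm{u}^2/(1-q)+\norm{w}^2/q$, and $(b)$ uses the two moments of $\xi_t$ and $q\le1/2$. Take expectations, sum over $t<T$, divide by $qT$, and use $\norm{z_0}\le M_{\omega^*}$.
\end{proof}

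\begin{lemma}
\label{lm:bias}
$\norm{\bar g(\theta_t,\omega_t)-\nabla J(\theta_t)}\le L_l\norm{z_t}$.
\end{lemma}
\begin{proof}
The derivative of $h_\omega(i)$ in a direction $u$ is $h_\omega(i)(u(i)-\langle h_\omega,u\rangle)$. So the derivative of $\bar g(\theta_t,\cdot)$ in that direction has norm at most
\begin{align*}
L_l\sum\nolimits_ih_\omega(i)\,\big|u(i)-\langle h_\omega,u\rangle\big|\le L_l\Big(\sum\nolimits_ih_\omega(i)\,u(i)^2\Big)^{1/2}\le L_l\norm{u},
\end{align*}
by the Cauchy--Schwarz inequality and because a variance is at most the second moment. Thus $\bar g(\theta_t,\cdot)$ is $L_l$-Lipschitz. By Assumption~\ref{as:w}, its value at $\omega^*(\theta_t)$ is $\nabla J(\theta_t)$.
\end{proof}

\subsubsection*{Proof [Theorem~\ref{thm:abt}]}
Define
\begin{align*}
\Phi_{t,k}(\theta)=\norm{\nabla J(\theta)}^2-2\langle\nabla J(\theta),g_{t,k}(\theta)\rangle .
\end{align*}
The inner product of two $L_{l'}$-Lipschitz maps bounded by $L_l$ is $2L_lL_{l'}$-Lipschitz. Therefore $\Phi_{t,k}$ is $6L_lL_{l'}$-Lipschitz, and on every sample path
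\begin{align}
\norm{\nabla J(\theta_{t,k})}^2+\frac2\alpha\big(J(\theta_{t,k+1})-J(\theta_{t,k})\big)
&\stackrel{(a)}{\le}\Phi_{t,k}(\theta_{t,k})+\alpha L_l^2L_{l'}\nonumber\\
&\stackrel{(b)}{\le}\Phi_{t,k}(\theta_t)+(6k+1)\alpha L_l^2L_{l'} .\label{eq:step}
\end{align}
Here $(a)$ is \eqref{eq:taylor} applied to the step \eqref{eq:theta}, and $(b)$ uses \eqref{eq:move}. By \eqref{eq:unbiased} and Lemma~\ref{lm:bias},
\begin{align*}
\E_t[\Phi_{t,k}(\theta_t)]=\norm{\nabla J(\theta_t)-\bar g(\theta_t,\omega_t)}^2-\norm{\bar g(\theta_t,\omega_t)}^2\le L_l^2\norm{z_t}^2 .
\end{align*}
Take expectations in \eqref{eq:step} and average over $t<T$ and $k<n_b$. The values of $J$ telescope, and $6k+1$ has average $3n_b-2$. Hence
\begin{align*}
\mathcal E_T\le\frac{2(J(\theta_0)-J^*)}{\alpha n_bT}+L_l^2\,\E\big[\norm{z_{R_1}}^2\big]+3n_b\alpha L_l^2L_{l'} .
\end{align*}
Lemma~\ref{lm:track}, with $\alpha=T^{-3/5}$ and $\beta=T^{-2/5}$, turns this into \eqref{eq:main}.\hfill\qed

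\subsection{Comparison with the original bound}
\label{subsec:compare_pf}
\subsubsection*{Proof [Corollary~\ref{cor:orig}]}
Put
\begin{align*}
P=\frac{41n^2L_l^2M_m^2}{\lambda^2},\qquad Q=\frac{7n^2n_bL_l^4L_{l'}}{2\lambda^2}.
\end{align*}
Since $2\lambda\le1\le n$, a term-by-term comparison gives $A_4\ge B_1+P$, $A_5\ge B_2$ and $A_6\ge Q$. It remains to show that \eqref{eq:cond} implies $B_3\le PT^{1/5}+QT^{-1/5}$. If $n_bL_{l'}$ is at most the first entry of the maximum, then $B_3^2\le4PQ$, because $9\cdot63\le14\cdot41$. The claim then follows from the inequality of arithmetic and geometric means. If $n_bL_{l'}$ is at most the second entry, then $B_3\le PT^{1/5}$.\hfill\qed

\subsubsection*{Proof [Proposition~\ref{prop:sharp}]}
In all three instances $d=1$ and $\theta_0=0$. Each batch consists of copies of one point, which can be made distinct by adding a coordinate that $l$ and $m$ ignore. The iterates then do not depend on the batch size, and $\Sigma$ can be made arbitrarily small. In (i) and (ii) we take $m\equiv0$, so that $M_m=L_m=M_{\omega^*}=0$.

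\medskip
(i) For $\varepsilon>0$, give every data point the loss
\begin{align*}
l_\theta=J(\theta)=\frac{\alpha\varepsilon^2}{2\pi}\sin\frac{2\pi\theta}{\alpha\varepsilon}.
\end{align*}
The hypotheses hold with $L_l=\varepsilon$ and $L_{l'}=2\pi/\alpha$. Since $J'(0)=\varepsilon$, each step moves $\theta$ by exactly one period, and so $\mathcal E_T=\varepsilon^2$. On the other hand,
\begin{align*}
U_T=\varepsilon^2\Big(\frac1{\pi n_bT}+32e^2n_b\Sigma+\frac{7\pi n^2n_b\varepsilon^2}{\lambda^2T^{1/5}}\Big),
\end{align*}
which is less than $\varepsilon^2$ when $\varepsilon$ and $\Sigma$ are small.

\medskip
(ii) Choose $\phi\in C^2(\R)$ with $\phi(u)=u^2/2$ on $[-1,1]$, $|\phi'|\le2$ and $0\le\phi''\le1$. Let $n=1$, $a=L_l/3$ and
\begin{align*}
l_\theta(x,y)=\frac{a^2}{L_{l'}}\,\phi\Big(\frac{L_{l'}\theta}{a}\Big)-ay\theta,\qquad y\in\{-1,1\}.
\end{align*}
Under the true distribution $y$ is a uniform sign. All points of round $t$ carry the same fresh uniform sign $y_t$. The hypotheses hold, and $J(0)=J^*$.

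Suppose that $\alpha L_{l'}<1$. In the variable $u=L_{l'}\theta/a$, a step from $u\in[-1,1]$ leads to $(1-\alpha L_{l'})u+\alpha L_{l'}y_t$. So $u$ stays in $[-1,1]$, where $J'(\theta)=au$. With $\sigma=(1-\alpha L_{l'})^{n_b}$ we have $\E[u_{t+1}^2]=\sigma^2\E[u_t^2]+(1-\sigma)^2$, and therefore
\begin{align*}
\E[u_{t,k}^2]\ge\sigma^2\,\E[u_t^2]=\sigma^2\,\frac{1-\sigma}{1+\sigma}\,(1-\sigma^{2t}).
\end{align*}
As $T\to\infty$, we have $1-\sigma\sim n_b\alpha L_{l'}$ and $T(1-\sigma)\to\infty$, so the average of $\sigma^{2t}$ over $t<T$ tends to zero. Hence $\mathcal E_T\ge(1-o(1))\,a^2n_b\alpha L_{l'}/2=(1-o(1))B_3/(54T^{3/5})$.

\medskip
(iii) Let $n=2$, $n_b=1$, $l_\theta(x,y)=x\sin\theta$ and $m_\theta(x,y)=y$, on a bounded set of data points. Let $x=1$ under the true distribution, so that $J(\theta)=\sin\theta$. Put $c=3/\tanh(1/2)$. Agents $1$ and $2$ share, respectively, the points
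\begin{align*}
(1,\lambda)\text{ and }(1,0)\quad\text{if }\theta\ge0,\qquad\qquad(-2+c,0)\text{ and }(-2-c,\lambda)\quad\text{if }\theta<0 .
\end{align*}
Write $u=\omega(1)-\omega(2)$, so that $h_\omega(1)-h_\omega(2)=\tanh(u/2)$, and let $u^*(\theta)$ be the value of $u$ at $\omega^*(\theta)$. For $\theta\ge0$ we have $u^*=-1$ and $\bar g=\cos\theta$. For $\theta<0$ we have $u^*=1$ and $\bar g=(-2+c\tanh(u/2))\cos\theta$. Thus Assumption~\ref{as:w} holds, as do Assumptions~\ref{as:l}, \ref{as:m} and~\ref{as:s}(i).

With $q=\beta\lambda$ we have $u_{t+1}=(1-q)u_t+qu^*(\theta_t)$, so $|u_t|\le1$. For $T\ge15$ we have $5\alpha\le1$, so $\cos\theta\ge1/2$ on $[-\alpha,5\alpha]$. We claim that for every $t$,
\begin{align*}
\text{either}\quad\theta_t\in[0,5\alpha]\text{ and }u_t\le q,\qquad\text{or}\quad\theta_t\in[-\alpha,0)\text{ and }u_t\le0 .
\end{align*}
The first case holds at $t=0$. In the first case, $\theta_{t+1}=\theta_t-\alpha\cos\theta_t\in[-\alpha,5\alpha]$ and $u_{t+1}\le(1-q)q-q\le0$, so one of the two cases holds at $t+1$. In the second case, $\bar g(\theta_t,\omega_t)\in[-5,-1]$, so $\theta_{t+1}\in[0,5\alpha]$, while $u_{t+1}\le q$. This proves the claim. It follows that $J'(\theta_t)\ge1/2$ for all $t$, and so $\mathcal E_T\ge1/4$.\hfill\qed

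\end{document}
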